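\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bga}{\boldsymbol{\gamma}}

\begin{document}
\title{\bf Direct estimation of higher-order dependence from shared lower-level measurements with sign-symmetric noise}
\author{Claude}
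\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When proteins or gene pathways are seen only through peptides or genes, their covariances can be estimated directly from products of the lower-level variables that are unique to them. We ask which other features of their joint distribution have direct estimators, and what the shared variables contribute. The errors are assumed symmetric under coordinatewise sign changes, while their magnitudes may depend arbitrarily on the signal and on each other. For every binding matrix, we characterize the continuous functions whose expectations are identified, and show that each has an unbiased polynomial estimator. For two higher-level variables we find the exact order at which identification stops. Let $a\le b\le c$ be the sorted numbers of variables that are unique to the first, unique to the second, and shared. The first order at which some joint moment is unidentified is $2^{a+b}$ if $b<c$, and $2^{a+b}-\lfloor4^{a-1}\rfloor$ if $b=c$. For any number of higher-level variables, provided that each lower-level variable belongs to at most two and the overlap graph is bipartite, the corresponding order for a pair lies between $\frac34 2^d$ and $2^d$, where $d$ is the size of a minimum cut. Both constants are attained. The same orders hold for conditionally normal errors with subject-specific variances.
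\end{abstract}
\noindent Binding matrix, latent moments, Lefschetz property, minimum cut, shared variables

\section{Introduction}\label{sec:intro}

Many biological quantities are measured only through their parts. Proteins are observed through peptides, and pathways through genes. A lower-level variable may be \emph{unique} to one higher-level variable or \emph{shared} by several. \citet{WS} showed that higher-level covariances can be estimated without aggregating the data, provided that each higher-level variable has two unique variables. They call this the unique-variable condition (UVC). Their estimator averages products of distinct unique variables, and the shared variables do not enter it.

That estimator has a property that its model does not call for. It is unbiased subject by subject, so it stays unbiased when the error variances differ between subjects or depend on the signal, as they commonly do in omics assays \citep{Huber}. This paper asks how far the property extends. Which joint moments of two higher-level variables can be estimated in this way, and how much do the shared variables add?

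Earlier work on latent moments falls into two groups. The first restricts how the errors depend on the signal. Under independence and regularity conditions, two measurements identify a latent distribution \citep{Kot,EW}. There are related results for known loading matrices \citep{AB}, for designs that vary between subjects \citep{BP}, and for a single measurement with symmetric error \citep{DH}. \citet{HS} allow dependence, under injectivity conditions and conditional independence given the latent variable. The second group needs only conditionally independent, centered errors, and multiplies distinct measurements. For example, $m$ Bernoulli trials reveal exactly $m$ moments of a random success probability \citep{TKV}. For general loadings, the targets of such products span a space known from zonotopal algebra \citep{AP,HR}. They cannot cover all joint moments beyond order $d$, where $d$ is the number of measurements that must be deleted to lose one of the variables of interest.

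We assume that the errors have symmetric signs and leave their magnitudes free. We first reduce identification, for every binding matrix, to a question about polynomial relations (Theorem~\ref{thm:crit}). Our main result answers this question for two higher-level variables with arbitrary known loadings (Theorem~\ref{thm:two}). The first unidentified order is the largest coefficient of an explicit polynomial. The estimators come from a Littlewood--Offord configuration \citep{Erd}, and their optimality comes from the Lefschetz theorem of \citet{Sta}. Under UVC with two unique variables on each side, one shared variable raises the highest complete order from 3 to 6, and two raise it to 11. We then treat pairs inside bipartite overlap networks of any size (Theorem~\ref{thm:net}). There the two members of a pair compete for the same shared variables, yet their joint moments are identified to at least three quarters of the order that the weaker marginal allows. We know of no earlier determination of these orders in the presence of shared variables.

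Vectors are written in bold, $\be_l$ is the $l$-th coordinate vector, and $\|\bv\|_0$ counts the nonzero entries of $\bv$. The entrywise product is $\circ$, and $\bxi^2=\bxi\circ\bxi$. Powers and derivatives with vector exponents are in multi-index notation. For a polynomial $F$, $F(\partial)$ is the corresponding differential operator. The subject index is usually dropped.

\section{Model}\label{sec:model}

The $q$ lower-level variables $\bz$ and the $p$ higher-level variables $\bx$ of a subject satisfy
\begin{equation}\label{model}
\bz=A\bx+\beps,
\end{equation}
where the binding matrix $A\in\R^{q\times p}$ is known and has rows $\ba_1^\intercal,\dots,\ba_q^\intercal$. In the applications $A$ is binary, but Theorems~\ref{thm:crit} and~\ref{thm:two} allow real entries. We do not assume UVC. The errors satisfy the following condition.
\begin{description}
\item[Sign symmetry] For every $\bs\in\{-1,1\}^q$, $(\bx,\bs\circ\beps)$ has the same law as $(\bx,\beps)$.
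\end{description}
Compared with \citet{WS}, this adds symmetry and removes independence between $\beps$ and $\bx$.

Let $\mathcal P$ be the class of sign-symmetric laws in which $\bx$ is bounded and $\beps$ has all moments. Let $\mathcal P_N\subset\mathcal P$ be the subclass in which $\beps\sim N\{0,\mathrm{diag}(\bga)\}$ given $(\bx,\bga)$, for some bounded random vector $\bga$. An expectation is \emph{identified} in a class if the law of $\bz$ determines it within that class.

Given $(\bx,\bga)$, the moment generating function of $\bz$ in the normal case depends on its argument $\bxi$ only through $A^\intercal\bxi$ and $\bxi^2$. These quantities are algebraically dependent. We call a real polynomial $\Phi(\bu,\bc)$ in $p+q$ variables a \emph{relation} if
\[
\Phi(A^\intercal\bxi,\bxi^2)=0\quad\text{for all }\bxi\in\R^q .
\]
The use of polynomial relations among parameters to study unbiased estimation goes back to \citet{Lin}.

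\begin{theorem}\label{thm:crit}
For any $A$ and any continuous $h:\R^p\to\R$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\E h(\bx)$ is identified in $\mathcal P$.
\item[(ii)] $\E h(\bx)$ is identified in $\mathcal P_N$.
\item[(iii)] Some measurable $T$ satisfies $\E T(A\bx+\beps)=h(\bx)$ for every fixed $\bx$ and every $\beps\sim N(0,\Gamma)$ with $\Gamma$ diagonal and positive definite.
\item[(iv)] Some polynomial $T$ satisfies $\E\{T(\bz)\mid\bx\}=h(\bx)$ for every law in $\mathcal P$.
\item[(v)] The function $h$ is a polynomial, and $\Phi(\partial,\mathbf 0)h=0$ for every relation $\Phi$.
\end{enumerate}
\end{theorem}

All proofs are in Section~\ref{sec:supp}. We write $\D(A)$ for the linear space of such functions $h$, and call $T$ in (iv) a \emph{direct estimator}. By (iii), $\D(A)$ is also meaningful in the model of \citet{WS}: it describes what can be estimated without bias from one subject at a time.

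Let $K_l$ be the least $r$ with $x_l^r\notin\D(A)$. Let $K_{lk}$ be the least total degree of a monomial in $x_l$ and $x_k$ that lies outside $\D(A)$. Thus all joint moments of the pair are identified up to order $K_{lk}-1$, and no further. The proof of Theorem~\ref{thm:crit} also gives the \emph{cut bound}
\begin{equation}\label{cut}
K_l\le 2^{\|A\bv\|_0}\quad\text{for every }\bv\text{ with }v_l\ne0 .
\end{equation}

\section{Direct Estimation and Inference}\label{sec:direct}

Our estimators compare scores that have different signals and identically distributed errors. Attach a weight $\theta_j$ to each lower-level variable, and consider the subset sums $\sum_{j\in J}\theta_j\ba_j$ for $J\subset\{1,\dots,q\}$.

\begin{lemma}\label{lem:line}
Suppose that $\sum_{j\in J_i}\theta_j\ba_j=\bu_0+t_i\bw$ for $i=0,\dots,r$, where $\bw\neq\mathbf 0$ and the numbers $t_i$ are distinct. Put
\begin{equation}\label{est}
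y_i=\sum_{j\in J_i}\theta_jz_j-\frac12\sum_{j=1}^q\theta_jz_j,
\qquad
T(\bz)=\sum_{i=0}^r\frac{y_i^r}{\prod_{i'\ne i}(t_i-t_{i'})}.
\end{equation}
Then $T$ is a direct estimator of $(\bw^\intercal\bx)^r$.
\end{lemma}

For two unique variables of $x_1$, the weights $(1,2)$ and the subsets $\emptyset,\{1\},\{2\}$ give $T=z_1z_2$, the product used by \citet{WS}. In general, the task is to place as many subset sums as possible on one line. For integers $m_1,\dots,m_g\ge0$, define
\[
\kappa(m_1,\dots,m_g)=\text{the largest coefficient of }\prod_{i=1}^g\big(1+t+\dots+t^{2^{m_i}-1}\big).
\]

\begin{theorem}\label{thm:two}
Let $p=2$. Group the nonzero rows of $A$ into classes of proportional rows, and let $m_1,\dots,m_g$ be the class sizes. Then
\[
K_{12}=\kappa(m_1,\dots,m_g).
\]
Every polynomial of degree less than $K_{12}$ has a direct estimator that is a linear combination of statistics \eqref{est}. If $\bw\ne\mathbf 0$ is not parallel to any nonzero row, then $(\bw^\intercal\bx)^r\in\D(A)$ if and only if $r<K_{12}$.
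\end{theorem}

If no two of the $q$ rows are proportional, as for a linear growth curve observed at $q$ distinct times, the order is $\binom{q}{\lfloor q/2\rfloor}$. A binary matrix with two columns has at most three classes, and the answer then has a closed form. It also applies to pairs within larger systems.

\begin{corollary}\label{cor:binary}
Let $A$ be binary, let $p\ge2$, and fix $l\ne k$. Let $m_1,m_2,m_3$ count the lower-level variables that belong to $x_l$ but not $x_k$, to $x_k$ but not $x_l$, and to both. Sort these counts as $a\le b\le c$. Then
\begin{equation}\label{closed}
K_{lk}\le\kappa(m_1,m_2,m_3)=
\begin{cases}
2^{a+b}&\text{if }b<c,\\
2^{a+b}-\lfloor4^{a-1}\rfloor&\text{if }b=c.
\end{cases}
\end{equation}
Equality holds if every other higher-level variable has at least as many unique variables as it has variables shared with $x_l$ or $x_k$. In particular, it holds if $p=2$.
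\end{corollary}

Formula \eqref{closed} cannot be obtained by dividing the measurements between the two variables and multiplying two univariate estimators. Take $p=2$ and $m_1=m_2=m_3=m\geq1$. One of the two parts receives at most $m$ unique variables, so \eqref{cut} with $\bv=(1,-1)^\intercal$ shows that such a product reaches $x_1^ix_2^i$ only for $i<2^m$. Corollary~\ref{cor:binary} reaches every $i<\frac38 4^m$.

When the other higher-level variables have few unique variables, information must travel along longer chains of shared variables. We call a binary $A$ a \emph{bipartite network} if each row has one or two ones, and the higher-level variables can be colored with two colors so that each shared variable joins opposite colors. This holds, for example, whenever each variable is shared at most pairwise and the overlaps form a forest.

Form a multigraph $G$ on $\{0,1,\dots,p\}$ with an edge $\{l,k\}$ for each variable shared by $x_l$ and $x_k$, and an edge $\{0,l\}$ for each unique variable of $x_l$. Let $d_l$ be the least number of edges whose removal separates $l$ from $0$. For a fixed pair $l\ne k$ and $t\in\{0,l,k\}$, let $\lambda_t$ be the least number of edges whose removal separates $t$ from the other two. Put
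\[
d=\min(\lambda_0,\lambda_l,\lambda_k)=\min(d_l,d_k).
\]

\begin{theorem}\label{thm:net}
If $A$ is a bipartite network, then $K_l=2^{d_l}$ and
\[
\tfrac34\,2^d\le K_{lk}\le2^d .
\]
If only one of $\lambda_0,\lambda_l,\lambda_k$ equals $d$, then $K_{lk}=2^d$.
\end{theorem}

The constant $3/4$ is attained for $p=2$ and $m_1=m_2=m_3\ge1$. The same cut determines how much is known about the whole joint distribution.

\begin{corollary}\label{cor:wass}
Let $A$ be a bipartite network. Consider all pairs of laws in $\mathcal P$ that have $\bx\in[-1,1]^p$ and give the same law of $\bz$. The supremum of the 1-Wasserstein distance between the two laws of $(x_l,x_k)$ lies between $2^{1-d}$ and $C2^{-d}$, where $C$ is an absolute constant.
\end{corollary}

Inference requires no new theory. Lemma~\ref{lem:line} uses only sign symmetry and moments of order $r$, so $\bx$ need not be bounded. Given $n$ independent and identically distributed subjects with finite moments of order $2r$, the averages $n^{-1}\sum_iT(\bz_i)$ of finitely many direct estimators of degree at most $r$ are unbiased and jointly asymptotically normal. The sample covariance of the values $T(\bz_i)$ estimates the limiting covariance. The delta method then covers quantities such as co-kurtosis, or the correlation between polynomial transforms of $x_l$ and $x_k$, whenever the moments involved lie in $\D(A)$ and the variances are positive.

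\section{Worked Examples}\label{sec:examples}

Table~\ref{tab} evaluates \eqref{closed}. Each shared variable roughly doubles the order until the number of shared variables exceeds both numbers of unique variables. After that, further shared variables leave the order unchanged.

\begin{table}[ht]
\centering
\caption{The highest order $K_{12}-1$ up to which all joint moments of two higher-level variables are identified.}\label{tab}
\begin{tabular}{|c|cccccc|}
\hline
Unique variables&\multicolumn{6}{c|}{Shared variables $m_3$}\\
$(m_1,m_2)$&0&1&2&3&4&5\\
\hline
$(1,1)$&1&2&3&3&3&3\\
$(2,2)$&3&6&11&15&15&15\\
$(2,3)$&3&7&15&27&31&31\\
$(3,3)$&7&14&27&47&63&63\\
$(5,5)$&31&62&123&239&447&767\\
\hline
\end{tabular}
\end{table}

\subsection{One shared variable under UVC}
Let $z_1,z_2$ be unique to $x_1$, let $z_3,z_4$ be unique to $x_2$, and let $z_5$ be shared. With $\bth=(1,2,1,2,\frac12)^\intercal$, the subset sums include the seven points $(i/2,\,3-i/2)$ for $i=0,\dots,6$. With the corresponding scores $y_i$,
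\[
T=\frac{2^6}{6!}\sum_{i=0}^6(-1)^i\binom6i y_i^6
\]
is a direct estimator of $(x_1-x_2)^6$. The seventh moment of $x_1-x_2$ is not identified, by Theorem~\ref{thm:two}. The seventh moments of $x_1$ and of $x_2$ are identified, by Theorem~\ref{thm:net}.

\subsection{An unidentified co-skewness}
Let the rows of $A$ be $\be_1,\be_2,\be_1+\be_2$. UVC fails, but the covariance matrix and both marginal third moments are identified. Expanding shows that
\[
\Phi=u_1u_2(u_1-u_2)-c_1u_2+c_2u_1-c_3(u_1-u_2)
\]
is a relation. Hence $\E x_1^2x_2$ is not identified. The only identified combinations of it with $\E x_1x_2^2$ are the multiples of their sum, which equals $\E z_1z_2z_3$.

\subsection{An odd cycle}
Let the rows be $\be_1$, $\be_1+\be_2$, $\be_2+\be_3$ and $\be_1+\be_3$. Any three of them form a basis. Let $\hat x^{(j)}$ be the linear combination of the variables other than $z_j$ whose signal is $x_2$, and choose $\bb$ with $A^\intercal\bb=\be_2$. Then $\sum_jb_jz_j\hat x^{(j)}$ is a direct estimator of $x_2^2$. On the subspace $x_3=-x_1$, the nonzero rows become $(1,0)$, $(1,1)$ and $(-1,1)$, and Theorem~\ref{thm:two} rules out $x_2^3$. Thus $K_2=3$. This is not a power of two, so bipartiteness cannot be dropped from Theorem~\ref{thm:net}.

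\section{Discussions}

Under sign symmetry, shared variables can raise the identified order of joint moments far beyond what the unique variables provide. The results are limits of identification. We have not optimized the variance of \eqref{est}, and we expect only the low orders to be usable at common sample sizes. Symmetry is a substantive assumption, which must hold on the scale where \eqref{model} is linear.

Theorem~\ref{thm:crit} applies to every binding matrix, but we do not have a closed formula for $K_{lk}$ in general. For bipartite networks, its exact value remains open in some cases where the smallest cut is tied. The joint moments of three or more variables are a further problem. We do not know whether their first unidentified order in a bipartite network stays within a constant factor of the cut bound.

\section{Supplementary Material}\label{sec:supp}

\subsection{Proof of Theorem~\ref{thm:crit} and of the cut bound}

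The implications (iv)$\Rightarrow$(i)$\Rightarrow$(ii) and (iv)$\Rightarrow$(iii) are immediate.

\emph{Each of (ii) and (iii) implies (v).} Let $\Phi$ be a relation. Take $\psi\in C_c^\infty(\R^p)$ and $\chi\in C_c^\infty((0,\infty)^q)$ with $\int\chi=1$, and put
\[
\omega(\bx,\bga)=\Phi(-\partial_{\bx},-2\partial_{\bga})\{\psi(\bx)\chi(\bga)\}.
\]
Let $e_{\bxi}=\exp(\bxi^\intercal A\bx+\sum_j\gamma_j\xi_j^2/2)$. Integration by parts gives
\[
\int\omega\,e_{\bxi}=\Phi(A^\intercal\bxi,\bxi^2)\int\psi\chi\,e_{\bxi}=0\quad\text{for all }\bxi .
\]
Suppose $\omega\not\equiv0$. Taking $\bxi=\mathbf 0$ shows that the positive and negative parts of $\omega$ have equal mass. After normalization, they are two compactly supported laws of $(\bx,\bga)$. The resulting members of $\mathcal P_N$ give $\bz$ the same moment generating function, and hence the same law.

Under (ii), it follows that $\int h\omega=0$. Under (iii), the normal densities indexed by the support of $\omega$ are all bounded by a multiple of one $N(0,bI_q)$ density with $b$ large. So $T$ is integrable under both laws, and Fubini's theorem again gives $\int h\omega=0$. Every nontrivial derivative of $\chi$ integrates to zero, so
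\[
0=\int h\omega=\int h(\bx)\,\Phi(-\partial,\mathbf 0)\psi(\bx)\,d\bx .
\]
This is trivial if $\omega\equiv0$. Since $\psi$ is arbitrary, $\Phi(\partial,\mathbf 0)h=0$ in the sense of distributions.

Now fix $\bv\in\R^p$, and let $J$ be the support of $A\bv$. The product
\[
\prod_{\bs\in\{-1,1\}^J}\Big\{\bv^\intercal\bu-\sum_{j\in J}s_j(A\bv)_j\xi_j\Big\}
\]
is even in each $\xi_j$, so it equals $\Phi(\bu,\bxi^2)$ for a polynomial $\Phi$. One factor vanishes at $\bu=A^\intercal\bxi$, so $\Phi$ is a relation. Therefore $(\bv^\intercal\partial)^{2^{|J|}}h=0$. Taking $\bv=\be_1,\dots,\be_p$ shows that all derivatives of $h$ of sufficiently high order vanish, so $h$ is a polynomial. The same identity proves \eqref{cut}.

\emph{(v) implies (iv).} Let $S\subset\R[\bxi]$ consist of all polynomials $\Phi(A^\intercal\bxi,\bxi^2)$, where $\Phi$ is arbitrary. By (v), the rule
\[
L\{\Phi(A^\intercal\bxi,\bxi^2)\}=\{\Phi(\partial,\mathbf 0)h\}(\mathbf 0)
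\]
defines a linear functional on $S$. If each $c_j$ is given degree two, the substitution preserves degrees. Hence $S$ is graded, and $L$ vanishes in degrees above $\deg h$. Extend $L$ to $\R[\bxi]$ degree by degree, keeping it zero in those degrees. There is then a polynomial $T$ with $L(Q)=\{Q(\partial)T\}(\mathbf 0)$ for all $Q\in\R[\bxi]$.

Take $\Phi=\bu^\beta\bc^\alpha$. The $\beta$-th derivative at $\mathbf 0$ of $\bx\mapsto(\partial^{2\alpha}T)(A\bx)$ equals $\partial^\beta h(\mathbf 0)$ if $\alpha=0$, and zero otherwise. Thus $T(A\bx)=h(\bx)$, and $(\partial^{2\alpha}T)(A\bx)=0$ for $\alpha\ne0$. By sign symmetry, $\E(\beps^\alpha\mid\bx)=0$ unless every entry of $\alpha$ is even. Taylor's formula now gives
\[
\E\{T(\bz)\mid\bx\}=\sum_\alpha\frac{(\partial^{2\alpha}T)(A\bx)}{(2\alpha)!}\,\E(\beps^{2\alpha}\mid\bx)=h(\bx).\qquad\square
\]

\subsection{Proof of Lemma~\ref{lem:line}, and three rules}

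We have $y_i=(\bu_0-A^\intercal\bth/2)^\intercal\bx+t_i\bw^\intercal\bx+\eta_i$, where $\eta_i=\frac12\sum_j\pm\theta_j\varepsilon_j$ with signs determined by $J_i$. Given $\bx$, all the $\eta_i$ have the same law. Hence $\E(y_i^r\mid\bx)=Q(t_i)$ for a single polynomial $Q$ of degree at most $r$, whose coefficient of $t^r$ is $(\bw^\intercal\bx)^r$. The divided difference in \eqref{est} extracts this coefficient. \hfill$\square$

\medskip
Say that a family of vectors \emph{carries $M$ points in direction $\bw$} if, for some weights, its subset sums include $M$ distinct points on a line parallel to $\bw$. If the rows of $A$ do so, then $(\bw^\intercal\bx)^r\in\D(A)$ for all $r<M$. If they do so for infinitely many directions in the span of $\be_l$ and $\be_k$, then $K_{lk}\ge M$. Indeed, the powers $(x_l+\beta x_k)^r$ for $r+1$ distinct values of $\beta$ span all forms of degree $r$. We use three further rules.
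\begin{enumerate}
\item[(R1)] Let $\bb_1,\bb_2,\dots$ have disjoint supports. If the vectors $A^\intercal\bb_i$ carry $M$ points in direction $\bw$, so do the rows in the union of the supports. To see this, replace the weights $\theta_i'$ by $\bth=\sum_i\theta_i'\bb_i$.
\item[(R2)] If one set of rows carries $M$ points in direction $\bw$, and a disjoint set has $\bw$ in its span, then their union carries $2M$ points. Weight the second set so that its total is $t\bw$ with $t$ large. This adds a disjoint translate of the $M$ points.
\item[(R3)] If $h\in\D(A)$ and $V$ is a matrix with $p$ rows, then $h(V\,\cdot)\in\D(AV)$. The same direct estimator works.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:two}}

Write $N_i=2^{m_i}$, $N=\prod_iN_i$ and $\kappa=\kappa(m_1,\dots,m_g)$. Let $\mathcal C_i$ be the $i$-th class, and write $\ba_j=\mu_j\bar\ba_i$ for $j\in\mathcal C_i$, with $\mu_j\ne0$. An invertible linear change of $\bx$ does not affect the statement, and we use a different one in each step.

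\emph{Step 1: the rows carry $\kappa$ points in all but finitely many directions.} Choose coordinates in which $\bar\ba_i=(1,\alpha_i)^\intercal$, with the $\alpha_i$ distinct. Let $\bw=(1,\beta)^\intercal$ with $\beta\ne\alpha_i$ for all $i$. Choose the weights in class $i$ so that the vectors $\theta_j\ba_j$ are $1,2,\dots,2^{m_i-1}$ times $\bar\ba_i/(\alpha_i-\beta)$. By binary expansion, the subset sums are
\[
\bu(\sigma)=\sum_{i=1}^g\frac{\sigma_i\,\bar\ba_i}{\alpha_i-\beta},\qquad\sigma_i\in\{0,\dots,N_i-1\}.
\]
They satisfy $u_2(\sigma)-\beta u_1(\sigma)=\sum_i\sigma_i$. So the points with a given value of $\sum_i\sigma_i$ lie on a line parallel to $\bw$. By the definition of $\kappa$, some value is taken by $\kappa$ vectors $\sigma$.

The functions $\beta\mapsto1/(\alpha_i-\beta)$ are linearly independent. Hence, for all but finitely many $\beta$, the numbers $u_1(\sigma)=\sum_i\sigma_i/(\alpha_i-\beta)$ are all distinct. This proves the claim, and Lemma~\ref{lem:line} supplies estimators of all polynomials of degree less than $\kappa$.

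\emph{Step 2: a relation that excludes order $\kappa$.} Let $\bw$ be parallel to no nonzero row. Choose coordinates in which $\bw=\be_1$, so that $\bar a_{i2}\ne0$ for every $i$. We shall construct a relation with
\begin{equation}\label{goal}
\Phi\{(u_1,0),\mathbf 0\}=C_0u_1^\kappa,\qquad C_0\ne0 .
\end{equation}
Then $\Phi(\partial,\mathbf 0)x_1^r=C_0\partial_1^\kappa x_1^r\ne0$ for $r\ge\kappa$, and Theorem~\ref{thm:crit} completes the proof. The construction is elimination by a Fitting ideal \citep[Chapter~20]{Eis}, written out in matrices.

Put $Y_i(\bxi)=\sum_{j\in\mathcal C_i}\mu_j\xi_j$, so that $A^\intercal\bxi=\sum_iY_i(\bxi)\bar\ba_i$. Define polynomials $P_i(Y;\bc)$ by
\[
P_i(Y;\bxi^2)=\prod_{\bs\in\{-1,1\}^{\mathcal C_i}}\Big(Y-\sum_{j\in\mathcal C_i}s_j\mu_j\xi_j\Big).
\]
Each $P_i$ is monic of degree $N_i$ in $Y$. Moreover, $P_i(Y;\mathbf 0)=Y^{N_i}$ and $P_i\{Y_i(\bxi);\bxi^2\}=0$. The ring
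\[
\R[\bc,Y_1,\dots,Y_g]\big/\big(P_1(Y_1;\bc),\dots,P_g(Y_g;\bc)\big)
\]
is therefore free over $\R[\bc]$. A basis consists of the $N$ monomials $Y^\sigma$ with $0\le\sigma_i<N_i$. For $\nu=1,2$, let $U_\nu(\bc)$ be the matrix of multiplication by $\sum_i\bar a_{i\nu}Y_i$ in this basis. Its entries are polynomials in $\bc$.

For any $\bxi$, the row vector $\mathbf y=\{Y(\bxi)^\sigma\}_\sigma$ is nonzero, because its entry for $\sigma=0$ is one. It satisfies
\[
\mathbf y\,U_\nu(\bxi^2)=(A^\intercal\bxi)_\nu\,\mathbf y,\qquad\nu=1,2 .
\]
Consequently, for any constant vectors $\mathbf f_1,\dots,\mathbf f_{N-\kappa},\mathbf g_1,\dots,\mathbf g_\kappa\in\R^N$,
\[
\Phi(\bu,\bc)=\det\Big[\{U_2(\bc)-u_2I\}(\mathbf f_1,\dots,\mathbf f_{N-\kappa}),\ \{U_1(\bc)-u_1I\}(\mathbf g_1,\dots,\mathbf g_\kappa)\Big]
\]
is a relation. Indeed, at $(\bu,\bc)=(A^\intercal\bxi,\bxi^2)$ the vector $\mathbf y$ annihilates every column.

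It remains to choose these vectors. At $\bc=\mathbf 0$, the ring becomes
\[
M=\R[Y_1,\dots,Y_g]/(Y_1^{N_1},\dots,Y_g^{N_g}),
\]
and $U_2(\mathbf 0)$ is multiplication by $\ell=\sum_i\bar a_{i2}Y_i$. The dimension $H_n$ of the degree-$n$ part of $M$ is the coefficient of $t^n$ in $\prod_i(1+t+\dots+t^{N_i-1})$.

We use the Lefschetz theorem for this ring \citep{Sta,Wat}. It states that the sequence $H_n$ is unimodal, and that multiplication by $Y_1+\dots+Y_g$ from each degree to the next is either injective or surjective. Every coefficient of $\ell$ is nonzero, so after rescaling the $Y_i$ the theorem applies to $\ell$. With $H_{-1}=0$, it gives
\[
\dim(M/\ell M)=\sum_n\max(H_n-H_{n-1},0)=\max_nH_n=\kappa .
\]
Choose the $\mathbf f_i$ so that the $\ell\mathbf f_i$ form a basis of $\ell M$. Choose the $\mathbf g_i$ so that their classes form a basis of $M/\ell M$. The map $U_1(\mathbf 0)$ is nilpotent and preserves $\ell M$, so it induces a nilpotent map $\bar U$ on $M/\ell M$. At $\bc=\mathbf 0$ and $u_2=0$, express the columns of the determinant in the basis formed by the $\ell\mathbf f_i$ and the $\mathbf g_i$. The matrix becomes
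\[
\begin{pmatrix}I_{N-\kappa}&*\\0&\bar U-u_1I_\kappa\end{pmatrix},
\]
whose determinant is $(-u_1)^\kappa$. This proves \eqref{goal}. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:binary}}

The upper bound follows from Theorem~\ref{thm:two} and (R3) with $V=(\be_l,\be_k)$.

For equality, consider each row that involves $x_l$ or $x_k$. For every other higher-level variable in that row, subtract one of its unique rows. The hypothesis allows this without using any unique row twice. We obtain disjointly supported combinations equal to $\be_l$, $\be_k$ and $\be_l+\be_k$, with multiplicities $m_1$, $m_2$ and $m_3$. Step~1 above and (R1) give $K_{lk}\ge\kappa(m_1,m_2,m_3)$.

Finally, $\kappa(a,b,c)$ is the largest number of pairs $(\sigma_1,\sigma_2)$, with $0\le\sigma_1<2^a$ and $0\le\sigma_2<2^b$, whose sum lies in a window of $2^c$ consecutive integers. The sum takes $2^a+2^b-1$ values. If $b<c$ or $a=0$, one window covers them all, which gives $2^{a+b}$. Otherwise, a window omits at least $2^a-1$ values at the two ends, where the multiplicities are $1,2,3,\dots$. The best choice omits $2^{a-1}$ values at one end and $2^{a-1}-1$ at the other. The number of pairs lost is
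\[
\binom{2^{a-1}+1}{2}+\binom{2^{a-1}}{2}=4^{a-1}.\qquad\square
\]

\subsection{Proof of Theorem~\ref{thm:net}}

We need a decomposition of a graph with three terminals. Reductions of this kind are familiar from path and tree packing \citep{Lov,Kri}; we include a proof.

\begin{lemma}\label{lem:graph}
Let $G$ be a multigraph with three terminals, and let $\lambda_t$ be the least number of edges separating terminal $t$ from the other two. There are edge-disjoint connected subgraphs, each labeled by two or three terminals that it contains, such that every terminal $t$ appears in exactly $\lambda_t$ labels.
\end{lemma}

\begin{proof}
A subgraph whose label contains $t$ must use an edge of each cut isolating $t$. So it suffices to obtain at least $\lambda_t$ labels. We discard loops and use induction on the number of vertices plus edges. Call a vertex set $X$ \emph{tight for $t$} if $t$ is its only terminal and exactly $\lambda_t$ edges leave it.

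Suppose that some $X\ne\{t\}$ is tight for $t$. Contract $X$ to $t$. This decreases none of the three cut values, and we apply the induction hypothesis to the contracted graph. By Menger's theorem, $G$ has $\lambda_t$ edge-disjoint paths from $t$ to the other terminals. Each uses exactly one edge leaving $X$. Their initial segments therefore join $t$, inside $X$ and edge-disjointly, to all the edges leaving $X$. To each subgraph, attach the segments for those edges that it uses. This gives the required family in $G$.

We may now assume that only the singletons are tight, so that $\lambda_t$ is the degree of $t$. An edge between two nonterminals then leaves no tight set. Deleting it changes no $\lambda_t$, and induction applies.

In the remaining case, each nonterminal $v$ is adjacent only to terminals, with multiplicities $n_1,n_2,n_3$. Comparing the cuts $\{t\}$ and $\{t,v\}$ shows that each $n_i$ is at most the sum of the other two. If $n_1+n_2+n_3$ is odd, these inequalities are strict and all the $n_i$ are positive. In that case, use one edge to each terminal as a subgraph with three terminals in its label. The remaining multiplicities have an even sum and still satisfy the inequalities. The remaining edges thus split into $(n_1+n_2-n_3)/2$ two-edge paths between the first two terminals, and similarly for the other pairs. Each edge between two terminals forms a subgraph by itself. Every edge at $t$ now lies in a different subgraph whose label contains $t$.
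\end{proof}

Change the signs of the higher-level variables of one color, and put $\be_0=\mathbf 0$. The row corresponding to an edge $\{i,i'\}$ of $G$ becomes $\pm(\be_i-\be_{i'})$. Hence the rows of a connected subgraph containing $i$ and $i'$ have $\be_i-\be_{i'}$ in their span.

If $X$ is the side of a cut that does not contain $0$, and $\bv$ is its indicator vector, then $\|A\bv\|_0$ is the size of the cut. So \eqref{cut} gives $K_l\le2^{d_l}$ and $K_{lk}\le\min(K_l,K_k)\le2^d$. Menger's theorem provides $d_l$ edge-disjoint paths from $l$ to $0$. Applying (R2) once for each path gives $K_l\ge2^{d_l}$.

Apply Lemma~\ref{lem:graph} to the terminals $0,l,k$. Let $m_1,m_2,m_3$ and $\tau$ count the labels $\{0,l\}$, $\{0,k\}$, $\{l,k\}$ and $\{0,l,k\}$. Then
\[
\lambda_0=m_1+m_2+\tau,\qquad\lambda_l=m_1+m_3+\tau,\qquad\lambda_k=m_2+m_3+\tau .
\]
The subgraphs with two-element labels give disjointly supported combinations of rows equal to $\be_l$, $\be_k$ and $\be_l-\be_k$. By Step~1 in the proof of Theorem~\ref{thm:two} and (R1), they carry $\kappa(m_1,m_2,m_3)$ points in all but finitely many directions of the plane spanned by $\be_l$ and $\be_k$. The rows of each of the other $\tau$ subgraphs span a space containing this plane. By (R2), each of them doubles the number of points. Hence
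\[
K_{lk}\ge2^\tau\kappa(m_1,m_2,m_3).
\]
Sort $m_1,m_2,m_3$ as $a\le b\le c$. The two smallest of $\lambda_0,\lambda_l,\lambda_k$ are $d=a+b+\tau$ and $a+c+\tau$. If the minimum is attained only once, then $b<c$, and \eqref{closed} gives $K_{lk}\ge2^d$. In every case $4^{a-1}\le2^{a+b}/4$, so $K_{lk}\ge\frac34 2^d$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:wass}}

The two laws of $(x_l,x_k)$ have the same moments of all orders below $K_{lk}$. By the multivariate Jackson theorem \citep{BBL}, every 1-Lipschitz function on $[-1,1]^2$ is uniformly within $C'/K$ of a polynomial of total degree less than $K$, for an absolute constant $C'$. Kantorovich duality bounds the distance by $2C'/K_{lk}$, and Theorem~\ref{thm:net} gives the upper bound. This passage from moments to Wasserstein distance follows \citet{TKV}.

For the lower bound, a minimum cut gives $\bv\in\{-1,0,1\}^p$ with $(v_l,v_k)\ne(0,0)$, such that the support $J$ of $A\bv$ has $d$ elements. Let $\rho_{\bs}$, for $\bs\in\{-1,1\}^J$, be independent uniform signs. Put
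\[
\bx=2^{-d}\Big(\sum_{\bs}\rho_{\bs}\Big)\bv,\qquad
\varepsilon_j=-2^{-d}(A\bv)_j\sum_{\bs}s_j\rho_{\bs}\quad(j\in J),
\]
and $\varepsilon_j=0$ for $j\notin J$. Define two laws by conditioning on $\prod_{\bs}\rho_{\bs}=1$ and on $\prod_{\bs}\rho_{\bs}=-1$.

Permuting the $\rho_{\bs}$ by reversing the $j$-th coordinate of $\bs$ changes the sign of $\varepsilon_j$. It preserves $\bx$, the other errors and the product, so both laws are sign symmetric. For $j\in J$,
\[
z_j=2^{-d}(A\bv)_j\sum_{\bs}(1-s_j)\rho_{\bs},
\]
and $z_j=0$ otherwise. Thus $\bz$ does not involve $\rho_{(1,\dots,1)}$. The other signs are independent and uniform under either conditioning, so the two laws of $\bz$ agree. The number of negative signs is even under one law and odd under the other. The two supports of $(x_l,x_k)$ are therefore at distance at least $2^{1-d}$. \hfill$\square$

\end{document}
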